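# QUASILINEAR VARIATIONAL INEQUALITIES WITH A CONSTANT CURL BOUND ON CONVEX DOMAINS: DIRECTIONAL DIFFERENTIABILITY AND OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the three-dimensional quasilinear variational inequality of ferromagnetic shielding with the constraint $|\operatorname{curl}A|\le d$. The domain is convex and piecewise smooth, $d$ is a positive constant, and the material law is strongly monotone, $C^1$ in the field, and Lipschitz continuous. We prove that the solution map is Hadamard directionally differentiable at every square-integrable current. No strict complementarity and no regularity of the active set are assumed. The derivative solves a variational inequality on a critical cone, in which the reluctivity is increased by a pointwise Lagrange multiplier. The proof combines an $L^2$-estimate for this multiplier, a compactness theorem based on helicity, and a splitting of scalar potentials by one-dimensional total variation minimization. In the same setting, we deduce that Bouligand stationarity for the associated optimal control problem is equivalent to an explicit strong stationarity system.

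**Key words.** curl constraints, quasilinear variational inequalities, ferromagnetic shielding, directional differentiability, strong stationarity

**MSC codes.** 35J87, 47J20, 49K40

## 1. Introduction.

A ferromagnetic shield keeps the magnetic induction below a prescribed level. Caselli, Hensel, and Yousept [6] describe the static regime by a variational inequality for the vector potential. With $X:=H_0(\operatorname{curl})\cap H(\operatorname{div}=0)$, it reads

$$
\begin{cases}
\text{Find } A\in X \text{ with } |\operatorname{curl}A|\le d \text{ such that}\\[2pt]
\displaystyle\int_\Omega \nu(\cdot,|\operatorname{curl}A|)\operatorname{curl}A\cdot\operatorname{curl}(\tilde A-A)\,dx\ge\langle J,\tilde A-A\rangle\\[6pt]
\text{for all }\tilde A\in X\text{ with }|\operatorname{curl}\tilde A|\le d .
\end{cases}\tag{VI}
$$

Here $\Omega\subset\mathbb R^3$, $\nu$ is the reluctivity, and $J$ is the current. The authors of [6] establish well-posedness and derive optimality conditions for the control of (VI) by regularization. They name the lack of differentiability of the solution map $G:J\mapsto A$ as a principal difficulty, and they do not expect directional derivatives to exist even for scalar gradient constraints.

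For obstacle problems, directional differentiability is due to Mignot [18] and Haraux [15]. It rests on the lattice structure of $H^1$ and leads to strong stationarity [18, 19]. For general convex sets it is equivalent to twice epi-differentiability of the indicator function [7, 11], which has to be verified case by case. Pointwise Euclidean bounds have been treated in plasticity with hardening [7, 16], where a multiplier enters the derivative as it does below. There the hardening variable allows one to correct the constraint pointwise, which is impossible for a solenoidal field. Epi-derivatives for scalar gradient constraints are studied in [17].

Multipliers that are functions are known for scalar gradient constraints [3, 9]; see also [2] for a related Neumann problem of linear growth. For the curl constraint, the survey [20] provides a multiplier in $(L^\infty)^*$. We know of no published differentiability theorem for (VI).

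This paper proves such a theorem when $\Omega$ is convex and piecewise smooth, $d>0$ is constant, and the material law satisfies Assumption 1.1 below. Let $J\in L^2(\Omega)^3$ be arbitrary, and put $B=\operatorname{curl}G(J)$ and $\mathcal F(x,\xi)=\nu(x,|\xi|)\xi$. The constraint has a unique multiplier $\mu\in L^2(\Omega)$ (Theorem 2.4). Our main result, Theorem 5.1, states that $G:X^*\to X$ is Hadamard directionally differentiable at $J$. The curl $h$ of the derivative in the direction $\dot J=\operatorname{curl}f$ solves

$$
h\in\mathcal C,\qquad\int_\Omega\big(D_\xi\mathcal F(\cdot,B)+\mu I\big)h\cdot(v-h)\,dx\ge\int_\Omega f\cdot(v-h)\,dx\quad\forall v\in\mathcal C,
$$

where $\mathcal C$ consists of the critical directions $v$ with $\int\mu|v|^2<\infty$. Theorem 6.1 applies this to the control problem of [6].

The proof studies the difference quotients of the magnetic field $\mathcal F(\cdot,B)+\mu B$, which have the form $f+\nabla\psi_t$. On the active set, only the part of $\nabla\psi_t$ orthogonal to $B$ is controlled. The planes orthogonal to $B$ have only $H^1$-regularity and need not be tangent to any family of surfaces. Section 3 shows that $\psi_t$ can nevertheless be truncated with a small error. Section 4 supplies a substitute for the lattice argument: a potential is split into an increasing and a decreasing part without losing control of its derivatives along the planes. Section 5 combines these tools and handles the unboundedness of $\mu$.

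### 1.1. Preliminaries.

We write $\|\cdot\|_p$ for the $L^p$-norm, $\|\cdot\|=\|\cdot\|_2$, and $a^\pm=\max(\pm a,0)$. Spaces of scalar and vector fields are denoted alike and refer to $\Omega$ unless indicated otherwise. The following assumption is in force throughout.

**Assumption 1.1.**

(i) $\Omega\subset\mathbb R^3$ is bounded, open, and convex. Its boundary is smooth outside a compact set $\Sigma$ with $\mathcal H^1(\Sigma)<\infty$.

(ii) $d$ is a positive constant.

(iii) $\mathcal F(x,\cdot)\in C^1(\mathbb R^3;\mathbb R^3)$, and there are $\underline\nu,\overline\nu>0$ such that, for all $x,y\in\Omega$ and $\xi\in\mathbb R^3$,
$$
\underline\nu I\le D_\xi\mathcal F(x,\xi)\le\overline\nu I,\qquad|\mathcal F(x,\xi)-\mathcal F(y,\xi)|\le\overline\nu|x-y||\xi|.
$$

Balls, circular cylinders, and all convex polyhedra satisfy (i). The matrix $D_\xi\mathcal F$ is symmetric because $\mathcal F(x,\cdot)$ is a gradient. After scaling we take $d=1$. Since $\Sigma$ has zero capacity [12, section 4.7], there are

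$$
\theta_k\in C_c^\infty(\mathbb R^3\setminus\Sigma),\qquad0\le\theta_k\le1,\qquad\theta_k\to1\ \text{ in }H^1(\Omega).\tag{1.1}
$$

Let
$$
V:=\{v\in L^2:\operatorname{div}v=0,\ v\cdot n=0\text{ on }\partial\Omega\},\qquad\mathcal K:=\{v\in V:|v|\le1\}.
$$
By [1], $\operatorname{curl}:X\to V$ is an isomorphism, $V^\perp=\nabla H^1$ is the space of curl-free fields, and $V\cap H(\operatorname{curl})\hookrightarrow H^1$. Each $J\in X^*$ has the form $\langle J,\tilde A\rangle=\int f_J\cdot\operatorname{curl}\tilde A$ with a unique $f_J\in V$. In terms of $B=\operatorname{curl}A$, problem (VI) becomes

$$
B\in\mathcal K,\qquad\int(\mathcal F(\cdot,B)-f_J)\cdot(W-B)\ge0\quad\forall W\in\mathcal K .
$$

Strong monotonicity shows that $G:X^*\to X$ is well defined and Lipschitz continuous. A current in $L^2$ acts on $X$ only through its solenoidal part. In sections 2–5 we may therefore take such currents in $H(\operatorname{div}=0)$, and then $\operatorname{curl}f_J=J$.

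For $B\in\mathcal K$ we write $\delta:=1-|B|^2$. We often use that the gradient of an $H^1$-function vanishes a.e. on each of its level sets.

## 2. The pointwise multiplier.

**Lemma 2.1.** *Let $U\in V\cap H^1$ and $W=\vartheta U\in H^1$ with $0\le\vartheta\in L^\infty$. Then*
$$
\int\nabla W:\nabla U\le\int\operatorname{curl}W\cdot\operatorname{curl}U .
$$

*Proof.* Suppose that $W$ vanishes near $\Sigma$. By the localized and polarized form of [14, Theorem 3.1.1.1], the right-hand side minus the left-hand side is $\int_{\partial\Omega}\mathrm{II}(W,U)$. The second fundamental form $\mathrm{II}$ is positive semidefinite, and the trace of $W$ is a nonnegative multiple of that of $U$. The claim follows in this case. In general, apply it to $\theta_k\min(1,l/|W|)W$ and let first $k$ and then $l$ tend to infinity. ∎

Following the idea of Brezis and Stampacchia [4], we test with resolvents. For $U\in V$ and $s>0$, define $U_s\in H(\operatorname{curl})$ by

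$$
s\int\operatorname{curl}U_s\cdot\operatorname{curl}W=\int(U-U_s)\cdot W\quad\forall W\in H(\operatorname{curl}).\tag{2.1}
$$

Taking gradients for $W$ gives $U_s\in V\cap H^1$. As $s\to0$, we have $U_s\to U$ in $L^2$. If $U\in H^1$, the convergence holds in $H(\operatorname{curl})$ and hence in $H^1$.

**Lemma 2.2.** *Let $B\in\mathcal K\cap H^1$ and $0\le\omega\in L^2$ satisfy $\omega\delta=0$ and $\operatorname{curl}(\omega B)\in L^2$. Then*
$$
\int\omega|\nabla B|^2\le\int\operatorname{curl}(\omega B)\cdot\operatorname{curl}B .
$$

*Proof.* Take $U=B$ in (2.1). The field $W=(1-1/|U_s|)^+U_s$ is a monotone Lipschitz function of $U_s$, so $\nabla W:\nabla U_s\ge0$. Lemma 2.1 gives $\int(U_s-B)\cdot W\le0$. The integrand is at least $((|U_s|-1)^+)^2$, so $|U_s|\le1$.

Put $y=1-|U_s|^2$ and test (2.1) with $\vartheta U_s$, where $0\le\vartheta\in H^1\cap L^\infty$. Lemma 2.1 and the inequality $2U_s\cdot(B-U_s)\le y$ yield
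$$
2s\int\vartheta|\nabla U_s|^2\le\int(\vartheta y+s\nabla\vartheta\cdot\nabla y).
$$
By truncation, this holds for all nonnegative $\vartheta\in H^1$. Choose $\vartheta=\omega_s:=(1-s\Delta_N)^{-1}\omega\ge0$, where $\Delta_N$ is the Neumann Laplacian. Since $y\le2B\cdot(B-U_s)$ where $|B|=1$,
$$
2s\int\omega_s|\nabla U_s|^2\le\int\omega y\le2\int\omega B\cdot(B-U_s)=2s\int\operatorname{curl}(\omega B)\cdot\operatorname{curl}U_s .
$$
Divide by $2s$ and apply Fatou's lemma. ∎

**Lemma 2.3.** *Let $B\in H^1\cap L^\infty$, $\sigma\in L^2$, and $j:=\operatorname{curl}(\sigma B)\in L^2$. If $\Theta\in C^1(\mathbb R)$ and both $\Theta'(r)$ and $\Theta(r)-r\Theta'(r)$ are bounded, then*
$$
\operatorname{curl}(\Theta(\sigma)B)=\Theta'(\sigma)j+\big(\Theta(\sigma)-\sigma\Theta'(\sigma)\big)\operatorname{curl}B .
$$

*Proof.* The identity holds for the mollifications $\sigma_\varepsilon$, with $\operatorname{curl}(\sigma_\varepsilon B)$ in place of $j$. By the commutator lemma [10, Lemma II.1], $\operatorname{curl}(\sigma_\varepsilon B)\to j$ in $L^1_{\rm loc}$. We may thus pass to the limit. ∎

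**Theorem 2.4.** *Under Assumption 1.1, let $J\in H(\operatorname{div}=0)$ and $B=\operatorname{curl}G(J)$. There is exactly one $\mu\in L^2$ with*

$$
\operatorname{curl}\big(\mathcal F(\cdot,B)+\mu B\big)=J,\qquad\mu\ge0,\qquad\mu\delta=0 .\tag{2.2}
$$

*Moreover,*

$$
\|B\|_{H^1}+\|\mu\|+\|\operatorname{curl}(\mu B)\|+\|\mu\nabla B\|\le C\|J\|.\tag{2.3}
$$

*If $J_n\to J$ in $H(\operatorname{div}=0)$, the corresponding multipliers converge to $\mu$ weakly in $L^2$.*

*Proof.* *Step 1 (regularization).* By [6, Lemmas 2.2 and 2.3], there are $B_\gamma\in V$, converging to $B$ in $L^2$ as $\gamma\to\infty$, such that
$$
\mathcal F_\gamma(\cdot,B_\gamma)-f_J\in V^\perp,\qquad\mathcal F_\gamma(x,\xi):=\mathcal F(x,\xi)+p_\gamma(|\xi|)\xi .
$$
Here $rp_\gamma(r)$ is a convex $C^1$-smoothing of $\gamma(r-1)^+$. The function $p_\gamma$ is nondecreasing and vanishes on $[0,1]$, and $p_\gamma(r)$ and $rp_\gamma'(r)$ are bounded. Testing with $B_\gamma$ gives $\|B_\gamma\|\le C\|J\|$.

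Take $U=B_\gamma$ in (2.1). By monotonicity, $\int(\mathcal F_\gamma(\cdot,U_s)-f_J)\cdot(U-U_s)\le0$. Hence (2.1) and Lemma 2.1 imply
$$
\underline\nu\|\nabla U_s\|^2-C\|U_s\|\|\nabla U_s\|\le\int\nabla[\mathcal F_\gamma(\cdot,U_s)]:\nabla U_s\le\int J\cdot\operatorname{curl}U_s ,
$$
with $C$ independent of $\gamma$. Letting $s\to0$ gives $\|B_\gamma\|_{H^1}\le C\|J\|$.

*Step 2 (existence).* Put $\mu_\gamma=p_\gamma(|B_\gamma|)$ and
$$
j_\gamma=\operatorname{curl}(\mu_\gamma B_\gamma)=J-\operatorname{curl}\mathcal F(\cdot,B_\gamma),
$$
so that $\|j_\gamma\|\le C\|J\|$. The field $W=\mu_\gamma^2B_\gamma\in H^1$ satisfies
$$
\operatorname{curl}W=2\mu_\gamma j_\gamma-\mu_\gamma^2\operatorname{curl}B_\gamma,\qquad\nabla W:\nabla B_\gamma\ge\mu_\gamma^2|\nabla B_\gamma|^2 .
$$
Lemma 2.1 and Young's inequality give $\|\mu_\gamma\nabla B_\gamma\|\le\|j_\gamma\|$.

The Bogovskiĭ-type operator of [8] provides $A'\in W_0^{1,4}$ with $\operatorname{curl}A'=B_\gamma$ and $\|A'\|_\infty\le C\|A'\|_{W^{1,4}}\le C\|B_\gamma\|_4$. Therefore
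$$
\|\mu_\gamma\|^2\le\|\mu_\gamma B_\gamma\|^2=\int A'\cdot\operatorname{curl}W\le C\|B_\gamma\|_4\|\mu_\gamma\|\|J\| .
$$
Since $B_\gamma\to B$ in $L^4$ and $|B|\le1$, a subsequence of $\mu_\gamma$ converges weakly in $L^2$ to some $\mu$ with $\|\mu\|\le C\|J\|$. Passing to the limit in the equation and in $\mu_\gamma(1-|B_\gamma|)^+=0$ gives (2.2). It also follows that $j:=\operatorname{curl}(\mu B)$ satisfies $\|j\|\le C\|J\|$.

*Step 3 (weighted estimate).* Let $\Theta(r)=r^2$ for $|r|\le l$ and $\Theta(r)=2l|r|-l^2$ otherwise. With $\mu^l=\min(\mu,l)$, Lemmas 2.2 and 2.3 give
$$
\int\Theta(\mu)|\nabla B|^2\le\int\big(2\mu^lj\cdot\operatorname{curl}B-|\mu^l\operatorname{curl}B|^2\big)\le\|j\|^2 .
$$
Letting $l\to\infty$ completes (2.3).

*Step 4 (uniqueness).* The difference $\sigma$ of two multipliers satisfies $\operatorname{curl}(\sigma B)=0$ and $\sigma\delta=0$. Lemma 2.3 with $\Theta(r)=(r^2+\varepsilon^2)^{1/2}$ and $\varepsilon\to0$ gives $\operatorname{curl}(|\sigma|B)=0$. Thus $|\sigma|B\in V^\perp$, and $\int|\sigma|=\int|\sigma|B\cdot B=0$.

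If $J_n\to J$, the multipliers are bounded by (2.3), and each weak accumulation point satisfies (2.2). Uniqueness gives the last assertion. ∎

*Remark 2.5.* The field $\mu_\gamma B_\gamma$ is the penalty term of [6], where it is bounded in $V^*$. Under Assumption 1.1, Step 2 bounds it in $L^2$.

## 3. Compactness of scalar potentials.

In this section, $B\in\mathcal K\cap H^1$ is arbitrary. The first lemma is a weak version of the second variation argument for minimal surfaces. A surface orthogonal to $B$ that stays in the active set up to $\partial\Omega$ would have to be a plane section of $\Omega$. This is impossible, since $B$ has zero flux through every such section.

**Lemma 3.1.** *Let $0\le\chi\in L^\infty$ satisfy*
$$
\chi\delta=0,\qquad\chi\,B\cdot\operatorname{curl}B=0,\qquad\operatorname{curl}(\chi B)=\chi\operatorname{curl}B .
$$
*Then $\chi=0$.*

*Proof.* Put $\kappa=(B\cdot\nabla)B$. Almost everywhere on $\{\chi>0\}$ we have $|B|=1$ and $\nabla|B|^2=0$. There, $\kappa=\operatorname{curl}B\times B$ and $|\kappa|=|\operatorname{curl}B|$. For $0\le\Phi\in H^1\cap L^\infty$, Lemma 2.2 with $\omega=\chi\Phi$ gives
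$$
\int\chi\Phi\big(|\nabla B|^2-|\kappa|^2\big)\le-\int\chi\,\kappa\cdot\nabla\Phi .
$$
The choice $\Phi=1$ shows that $\partial_jB=B_j\kappa$ on $\{\chi>0\}$. The left-hand side therefore vanishes for every $\Phi$. Adding constants and changing signs, we obtain

$$
\int\chi\,\kappa\cdot\nabla\Phi=0\quad\forall\Phi\in H^1\cap L^\infty .\tag{3.1}
$$

Let $\Pi(x)=(B(x),x\cdot B(x))$, $\Psi\in C^\infty(\mathbb R^4)$, and $\phi\in C_c^\infty(\Omega)$. On $\{\chi>0\}$, the gradient of $\Psi(\Pi)$ is parallel to $B$ and hence orthogonal to $\kappa$. Thus (3.1) with $\Phi=\Psi(\Pi)\phi$ gives $\int\chi\Psi(\Pi)\,\kappa\cdot\nabla\phi=0$.

The last hypothesis on $\chi$ implies $\int\chi\operatorname{div}(Y\times B)=0$ for compactly supported $Y\in H^1\cap L^\infty$. Take $Y=\Psi(\Pi)\nabla\phi\times B$, for which
$$
Y\times B=\Psi(\Pi)\big((B\cdot\nabla\phi)B-|B|^2\nabla\phi\big).
$$
Using $\operatorname{div}B=0$ and the previous identity, we find

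$$
\int\chi\,\Psi(\Pi)\big(\Delta\phi-D^2\phi\,B\cdot B\big)=0 .\tag{3.2}
$$

Suppose that $\chi\ne0$. Define $B$ by its Lebesgue values on the Borel set of its Lebesgue points, and disintegrate $\chi\,dx$ with respect to $\Pi$. For almost every $(e,c)$ with respect to the image measure, we have $|e|=1$. The conditional probability $\mathfrak m_{e,c}$ is concentrated on those Lebesgue points in
$$
D_{e,c}:=\Omega\cap\{x\cdot e=c\}
$$
at which $B=e$.

By (3.2), applied to a countable dense family of test functions, almost every $\mathfrak m_{e,c}$ is a harmonic distribution on the connected planar domain $D_{e,c}$. By Weyl's lemma and the maximum principle, it has a strictly positive density. Hence $\mathcal H^2$-almost every point of $D_{e,c}$ is a Lebesgue point with $B=e$. The trace of $B$ on $D_{e,c}$ therefore equals $e$. The divergence theorem on $\Omega\cap\{x\cdot e<c\}$ now gives $\mathcal H^2(D_{e,c})=0$, a contradiction. ∎

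For $u\in H^1$, put
$$
[u]_B:=\|B\times\nabla u\|_{4/3}+\|\delta\nabla u\|_1 .
$$

**Lemma 3.2.** *If $u_n\in H^1$, $|u_n|\le1$, and $[u_n]_B\to0$, then a subsequence converges strongly in $L^2$.*

*Proof.* Along a subsequence, $u_n\rightharpoonup u$ and $u_n^2\rightharpoonup u^2+\chi$ weakly\* in $L^\infty$, with $\chi\ge0$. It suffices to check the hypotheses of Lemma 3.1.

The sequence $\delta u_n$ is bounded in $W^{1,1}$, so it converges strongly. Thus $\delta\chi=0$. Next, consider
$$
\operatorname{curl}(u_nu_kB)=u_nu_k\operatorname{curl}B+\nabla(u_nu_k)\times B .
$$
Pass to the limit once with $k=n\to\infty$, and once with $k\to\infty$ followed by $n\to\infty$. Subtracting the results gives $\operatorname{curl}(\chi B)=\chi\operatorname{curl}B$.

Finally, $W_n=u_nB$ converges weakly\* in $L^\infty$ to $uB$, and the solenoidal fields $\operatorname{curl}W_n$ converge weakly in $L^{4/3}$ to $u\operatorname{curl}B$. We use the div-curl lemma in the following form [13, Theorem 10.21]. The product of weakly convergent sequences in $L^p$ and $L^q$, with $1/p+1/q<1$, converges weakly to the product of the limits if the divergences of one and the curls of the other are precompact in $W^{-1,s}$ for some $s>1$. It yields
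$$
u_n^2\,B\cdot\operatorname{curl}B=W_n\cdot\operatorname{curl}W_n\rightharpoonup u^2B\cdot\operatorname{curl}B .
$$
Hence $\chi\,B\cdot\operatorname{curl}B=0$. ∎

**Proposition 3.3.** *Let $\psi_n\in H^1$ with $\sup_n[\psi_n]_B<\infty$, and let $\varepsilon>0$. There are $L>0$ and finite unions of intervals $S_n\subset\mathbb R$ such that*
$$
|S_n|\le L,\qquad|\{\psi_n\notin S_n\}|\le\varepsilon\quad\text{for all }n .
$$

*Proof.* Partition $\Omega$ into cells $\Omega_j$ by a cubic grid of width $r$, and let $E_r$ be the cellwise averaging operator. As $r\to0$, $E_r$ tends to the identity uniformly on compact subsets of $L^2$. There is therefore $r>0$ such that
$$
\|e^{is\psi_n}-E_re^{is\psi_n}\|^2\le\varepsilon/2\quad\text{for all }n\text{ and }0<s<r .
$$
Indeed, counterexamples with $r\to0$ would contradict Lemma 3.2, applied to real and imaginary parts.

The left-hand side equals
$$
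\sum_j\frac1{|\Omega_j|}\iint_{\Omega_j\times\Omega_j}\Big(1-\cos\big(s(\psi_n(x)-\psi_n(y))\big)\Big)\,dx\,dy .
$$
The mean of $1-\cos(sa)$ over $s\in(0,r)$ is at least $1/2$ when $|a|\ge2/r$. After averaging in $s$, we can thus choose $y_j\in\Omega_j$ with
$$
\sum_j\big|\{x\in\Omega_j:|\psi_n(x)-\psi_n(y_j)|>2/r\}\big|\le\varepsilon .
$$
Take for $S_n$ the union of the intervals $[\psi_n(y_j)-2/r,\psi_n(y_j)+2/r]$. ∎

## 4. A splitting principle.

Let $\mathcal Q=\mathcal Q'\times\mathcal I$ be an open cube containing $\overline\Omega$, and let $b_1,b_2\in H_0^1(\mathcal Q)\cap L^\infty(\mathcal Q)$. Fields in $V$ are extended by zero, and norms in this section refer to $\mathcal Q$. For $i=1,2$, set
$$
X_i=\partial_i+b_i\partial_3,\qquad X_i^\dagger u=\partial_iu+\partial_3(b_iu),\qquad q(v)=v_3-b_1v_1-b_2v_2 .
$$
Since $V\perp\nabla H^1$,

$$
\int\big(X_1w\,v_1+X_2w\,v_2+\partial_3w\,q(v)\big)=0\quad\forall w\in H^1(\mathcal Q),\ v\in V .\tag{4.1}
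$$

For test functions $\phi$ we have $\int X_iw\,\phi=-\int w\,X_i^\dagger\phi$. Hence, for $w_n\in H^1(\mathcal Q)$,

$$
w_n\rightharpoonup0\text{ weakly* in }L^\infty\quad\Longrightarrow\quad X_iw_n\to0\text{ in distributions}.\tag{4.2}
$$

**Lemma 4.1.** *For $u\in C^\infty(\overline{\mathcal Q})$ and $\tau>0$, there are Lipschitz functions $w,z$ on $\overline{\mathcal Q}$ such that*

$$
w-u=\tau\partial_3z,\qquad|z|\le1,\qquad\|w\|_\infty\le\|u\|_\infty,\tag{4.3}
$$
$$
z\,\partial_3w=|\partial_3w|,\qquad(\partial_3w)^\pm\le(\partial_3u)^\pm,\tag{4.4}
$$
$$
\max\Big(\|X_iw\|,\frac{\tau}{|\mathcal I|}\|X_iz\|\Big)\le\|X_iu\|+2\|u\|_\infty\|\partial_3b_i\| .\tag{4.5}
$$

*Proof.* On each line $\{x'\}\times\mathcal I$, let $w$ minimize the Rudin–Osher–Fatemi functional [21]
$$
\frac12\int_{\mathcal I}|w-u|^2+\tau\int_{\mathcal I}|\partial_3w| .
$$
We recall its standard properties (cf. [5]). By duality, $w=u+\tau\partial_3z$, where $z$ minimizes $\int_{\mathcal I}|u+\tau\partial_3z|^2$ over $z\in H_0^1(\mathcal I)$ with $|z|\le1$. This is a double obstacle problem with smooth data. Thus $z\in H^2(\mathcal I)$, and the optimality condition is $z\,\partial_3w=|\partial_3w|$. Since $\partial_3^2z=0$ a.e. on $\{|z|=1\}$, we get $\partial_3w=1_{\{|z|=1\}}\partial_3u$.

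The map $u\mapsto w$ on a line preserves order and commutes with adding constants, so it is nonexpansive in the maximum norm. It follows that $w$ and $z$ are Lipschitz on $\overline{\mathcal Q}$ and satisfy (4.3) and (4.4).

To prove (4.5), fix $x'$ such that $b_i(x',\cdot)\in H_0^1(\mathcal I)$ and $\partial_iw$ exists a.e. on the line. Almost every $x'$ qualifies. Since $\tau z$ is the primitive of $w-u$ in $x_3$, dominated convergence shows that $\partial_iz$ exists everywhere on the line. Moreover, $y:=X_iz(x',\cdot)$ belongs to $H_0^1(\mathcal I)$, and

$$
X_iw-\tau\partial_3y=X_iu-(w-u)\partial_3b_i .\tag{4.6}
$$

Points with $|z|=1$ are extrema of $z$. Hence $y=0$ at these points, and $\partial_3y=0$ at almost all of them. In the open set $\{|z|<1\}$, the function $w$ is locally independent of $x_3$. Thus $X_iw=\partial_iw$ is constant on each component of $\{|z(x',\cdot)|<1\}$, while $y$ vanishes at the endpoints of that component. Consequently,
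$$
\int_{\mathcal I}X_iw\,\partial_3y\,dx_3=0 .
$$
The two terms on the left of (4.6) are therefore orthogonal. Now (4.5) follows from Poincaré's inequality on $\mathcal I$ and integration in $x'$. ∎

In the next proposition, the negative part of $\sigma_n$ is compatible with a field $v$, whereas the positive part is compatible only with approximations of $v$. Lemma 4.1 allows us to test the two parts separately.

**Proposition 4.2.** *Let $v^k\to v$ in $V$. Let $u_n\in H^1(\mathcal Q)$ be bounded in $L^\infty(\mathcal Q)$, and suppose that*
$$
X_iu_n\rightharpoonup g_i\ \ (i=1,2),\qquad\partial_3u_n=r_n+\sigma_n,\qquad r_n\rightharpoonup g_3,
$$
*with weak convergence in $L^2(\mathcal Q)$. Suppose also that*

$$
\sigma_n^-q(v)=0\ \text{ a.e.},\qquad\lim_{n\to\infty}\int\sigma_n^+q(v^k)^+=0\ \text{ for each }k .\tag{4.7}
$$

*Then $\int\big(g_1v_1+g_2v_2+g_3q(v)\big)\ge0$.*

*Proof.* The hypotheses are preserved by convex combinations of tails. By Mazur's lemma, we may assume that $r_n\to g_3$ strongly. We may also assume that $u_n$ is smooth, by approximating it in $H^1$ with the same uniform bound and absorbing the error into $r_n$.

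Fix $\varepsilon>0$, and subtract from every $u_n$ one smooth function $\phi$ with $\|\partial_3\phi-g_3\|<\varepsilon$. By (4.1), this does not change the integral in the assertion. Hence we may assume that $\|r_n\|\le\varepsilon$ and $\|g_3\|\le\varepsilon$.

Fix $\tau>0$, let $w_n,z_n$ be given by Lemma 4.1, and put $w_{n,\pm}=\frac12(1\pm z_n)w_n$. By (4.4),
$$
\partial_3w_{n,\pm}=\pm\tfrac12w_n\partial_3z_n\pm(\partial_3w_n)^\pm,\qquad(\partial_3w_n)^\pm\le|r_n|+\sigma_n^\pm .
$$
Consider the linear functionals
$$
\mathcal L_{n,\pm}(\tilde v)=\int\Big(\sum_{i=1}^2X_iw_{n,\pm}\,\tilde v_i\pm\tfrac12w_n\partial_3z_n\,q(\tilde v)\Big).
$$
By (4.3) and (4.5), they are bounded on $V$ uniformly in $n$. From (4.1) and (4.7),
$$
\mathcal L_{n,-}(v)=\int(\partial_3w_n)^-q(v)\ge-\varepsilon\|q(v)\|,
$$
$$
\mathcal L_{n,+}(v^k)=-\int(\partial_3w_n)^+q(v^k)\ge-\varepsilon\|q(v^k)\|-\int\sigma_n^+q(v^k)^+ .
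$$
In the second inequality, let first $n$ and then $k$ tend to infinity. Adding the first inequality gives
$$
\liminf_{n\to\infty}\int(X_1w_n\,v_1+X_2w_n\,v_2)\ge-2\varepsilon\|q(v)\| .
$$
This remains true along a suitable diagonal sequence with $\tau\to0$ and $n\to\infty$. Along it, $w_n-u_n=\tau\partial_3z_n$ tends to zero weakly\* in $L^\infty$. The bound on $X_iw_n$ in (4.5) does not depend on $\tau$, so (4.2) gives $X_iw_n\rightharpoonup g_i$ in $L^2$. The integral in the assertion is therefore at least $-3\varepsilon\|q(v)\|$, and $\varepsilon$ was arbitrary. ∎

## 5. Directional differentiability.

Fix $J\in L^2$. Let $B=\operatorname{curl}G(J)$, let $\mu$ be its multiplier, and put $M=D_\xi\mathcal F(\cdot,B)$. The space $\mathcal H=\{v\in V:\sqrt\mu\,v\in L^2\}$ is a Hilbert space with the inner product
$$
\mathfrak a(v,w)=\int(M+\mu I)v\cdot w .
$$
Let $T_{\mathcal K}(B)$ be the $L^2$-closure of $\mathbb R_+(\mathcal K-B)$, and define the closed convex cone
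$$
\mathcal C:=\{v\in\mathcal H\cap T_{\mathcal K}(B):\ \mu\,B\cdot v=0\text{ a.e.}\}\subset\mathcal H .
$$

**Theorem 5.1.** *Let Assumption 1.1 hold; in particular, $\Omega$ is convex and $d$ is constant. Then $G:X^*\to X$ is Hadamard directionally differentiable at every $J\in L^2$. That is, whenever $t_n\downarrow0$ and $\dot J_n\to\dot J$ in $X^*$,*
$$
\frac{G(J+t_n\dot J_n)-G(J)}{t_n}\to G'(J;\dot J)\quad\text{strongly in }X .
$$
*With $f=f_{\dot J}$, the field $h=\operatorname{curl}G'(J;\dot J)$ is the unique solution of*

$$
h\in\mathcal C,\qquad\mathfrak a(h,v-h)\ge\int f\cdot(v-h)\quad\forall v\in\mathcal C .\tag{5.1}
$$

*Proof.* Both $G$ and the solution map of (5.1) are Lipschitz continuous, and $H(\operatorname{div}=0)$ is dense in $X^*$. It therefore suffices to treat $\dot J_n=\dot J\in H(\operatorname{div}=0)$. We write $t$ for $t_n$. Since (5.1) has a unique solution, we may pass to subsequences freely. The proof has seven steps.

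*Step 1 (difference quotients).* Let $B_t,\mu_t,\delta_t$ correspond to $J+t\dot J$. By Theorem 2.4, $B_t$ is bounded in $H^1$ and $\mu_t\rightharpoonup\mu$ in $L^2$. Put
$$
h_t=\frac{B_t-B}t,\qquad\sigma_t=\frac{\mu_t-\mu}t,\qquad M_t=\int_0^1D_\xi\mathcal F(\cdot,B+sth_t)\,ds,
$$
$$
a_t=M_th_t-f,\qquad g_t=a_t+\mu_th_t .
$$
The matrices $M_t$ are uniformly bounded and converge to $M$ in measure. Subtracting the equations (2.2), we find $\psi_t\in H^1$ with

$$
\nabla\psi_t=g_t+\sigma_tB=a_t+\mu h_t+\sigma_tB_t .\tag{5.2}
$$

Complementarity gives
$$
2\mu_tB_t\cdot(B_t-B)=\mu_t(t^2|h_t|^2+\delta),\qquad2\mu B\cdot(B-B_t)=\mu(t^2|h_t|^2+\delta_t).
$$
Testing (5.2) with $h_t\in V$ therefore yields

$$
\int M_th_t\cdot h_t+\frac12\int(\mu+\mu_t)|h_t|^2+\frac1{2t^2}\int(\mu_t\delta+\mu\delta_t)=\int f\cdot h_t .\tag{5.3}
$$

All three terms on the left are bounded. Thus $h_t\rightharpoonup h$ in $\mathcal H$ and $\mu B\cdot h_t\to0$ in $L^1$. Since $T_{\mathcal K}(B)$ is weakly closed, $h\in\mathcal C$.

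The fields $\mu_th_t$ are bounded in $L^{4/3}$. For bounded $W$ we have
$$
\Big|\int\mu_th_t\cdot W\Big|^2\le\int\mu_t|h_t|^2\int\mu_t|W|^2,\qquad\int\mu_t|W|^2\to\int\mu|W|^2 .
$$
Their weak limit is therefore of the form $\mu\tilde h$, with $\int\mu|\tilde h|^2\le\liminf\int\mu_t|h_t|^2$. Hence
$$
g_t\rightharpoonup g:=Mh+\mu\tilde h-f\quad\text{in }L^{4/3}.
$$

*Step 2 (reduction to one inequality).* We shall prove that

$$
\int g\cdot v\ge0\quad\forall v\in\mathcal C .\tag{5.4}
$$

Suppose that this is known, and pass to a subsequence with $\|h_t-h\|^2\to\varrho$. The limit in (5.3), followed by (5.4) with $v=h$, gives
$$
\underline\nu\varrho+\int Mh\cdot h+\frac12\int\mu(|h|^2+|\tilde h|^2)\le\int f\cdot h\le\int Mh\cdot h+\int\mu\tilde h\cdot h .
$$
Thus $\varrho=0$, $\mu\tilde h=\mu h$, and $\mathfrak a(h,h)=\int f\cdot h$. Together with (5.4), this proves the theorem.

From now on, fix $v\in\mathcal C$ and $v^k\in\mathbb R_+(\mathcal K-B)$ with $v^k\to v$ in $L^2$. Since $2B\cdot(W-B)\le\delta$ for $W\in\mathcal K$,

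$$
B\cdot v^k\le C_k\delta .\tag{5.5}
$$

*Step 3 (truncation and localization).* By (5.2) and (5.3), $[\psi_t]_B$ is bounded. Given $\varepsilon>0$, take $L$ and $S_t$ from Proposition 3.3, and put
$$
\varphi_t=|S_t\cap(-\infty,\psi_t)|,\qquad\chi_t=1_{S_t}(\psi_t).
$$
Then $0\le\varphi_t\le L$ and $\nabla\varphi_t=\chi_t\nabla\psi_t$. Let $\varphi_t\rightharpoonup\varphi$ weakly\* in $L^\infty$ and $\chi_tg_t\rightharpoonup g^\varepsilon$ in $L^{4/3}$. Hölder's inequality and the Cauchy–Schwarz argument of Step 1 give
$$
\|g^\varepsilon-g\|_1\le C\varepsilon^{1/4},\qquad\int\frac{|g^\varepsilon|^2}{1+\mu}\le C,
$$
with $C$ independent of $\varepsilon$. Hence $\int g^\varepsilon\cdot v\to\int g\cdot v$. It suffices to show that $\int g^\varepsilon\cdot v\ge0$ for fixed $\varepsilon$.

Choose a smooth partition of unity on the closed unit ball, with compact supports, subordinate to $\{|\xi|<1\}$ and the six half-spaces $\{\pm\xi_i>1/2\}$. For one of its members $Z$, and for $\theta\in C_c^\infty(\mathbb R^3\setminus\Sigma)$ with $0\le\theta\le1$, put
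$$
\zeta=\theta Z(B),\qquad\Gamma=\zeta g^\varepsilon+\varphi\nabla\zeta .
$$
Note that $\Gamma\cdot v\in L^1$. We claim that

$$
\int\Gamma\cdot v\ge0 .\tag{5.6}
$$

Summing (5.6) over the partition and using (1.1) then gives $\int g^\varepsilon\cdot v\ge0$.

If $Z$ is supported in $\{|\xi|<1\}$, then $\zeta\mu=0$, and $\zeta\sigma_t\to0$ in $L^1$ by (5.3). Hence $\Gamma=\nabla(\zeta\varphi)\in L^2$, and (5.6) holds with equality. After a rotation, it remains to treat the case $\operatorname{supp}Z\subset\{\xi_3>1/2\}$.

*Step 4 (extension and normal form).* Let $P$ be the nearest point projection onto $\overline\Omega$, and let $\pi=2P-\mathrm{id}$, which is nonexpansive. Enlarge $\Omega$ to an open set $\Omega'\supset\overline\Omega\cap\operatorname{supp}\theta$ by a thin exterior collar over a relatively compact part of $\partial\Omega\setminus\Sigma$. On this collar, $\pi$ is a smooth diffeomorphism onto its image in $\overline\Omega$.

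Extend the scalar functions $\psi_t,\varphi_t,\chi_t,\mu,\mu_t,\delta,\dots$ to $\Omega'$ by composition with $\pi$. Extend the vector fields $B,B_t,h_t,a_t,\dots$ by $W\mapsto D\pi^{\mathsf T}W\circ\pi$. This commutes with the gradient and preserves $H(\operatorname{curl})$. It also preserves the $H^1$-regularity of tangential fields, because the exterior limit of $D\pi$ on $\partial\Omega$ is $I-2n\otimes n$. Consequently, (5.2), the bounds from (2.3) and (5.3), the weak convergences above, and $|B|,|B_t|\le1$ all hold on $\Omega'$. Without changing $\theta$ on $\Omega$, we may assume that $\theta\in C_c^\infty(\Omega')$. We define $\zeta$ and $\Gamma$ on $\Omega'$ by the formulas of Step 3.

Choose smooth cutoffs with values in $[0,1]$ as follows:

- $\tilde\theta,\hat\theta\in C_c^\infty(\Omega')$, with $\tilde\theta=1$ on $\operatorname{supp}\theta$ and $\hat\theta=1$ on $\operatorname{supp}\tilde\theta$;
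- $\tilde Z\in C_c^\infty(\{\xi_3>1/2\})$, with $\tilde Z=1$ on $\operatorname{supp}Z$;
- $\omega\in C_c^\infty(\{|\xi|<1/4\})$, with $\omega=1$ near $0$.

Define
$$
\tilde\zeta=\tilde\theta\tilde Z(B),\qquad m=\tilde\zeta\mu B_3,\qquad\omega_t=\omega(B_t-B),\qquad u_t=\zeta\omega_t\varphi_t,
$$
$$
b_i=-\frac{\hat\theta B_i}{\max(B_3,1/4)},\qquad b_i^t=-\frac{\hat\theta B_{t,i}}{\max(B_{t,3},1/4)} .
$$
Functions compactly supported in $\Omega'$ are extended by zero to $\mathbb R^3$. We use the notation of section 4 on a cube $\mathcal Q\supset\overline{\Omega'}$, and put $X_i^t=\partial_i+b_i^t\partial_3$.

We have $\tilde\zeta\mu B=m(-b_1,-b_2,1)$, and the curl of this field lies in $L^2$ by (2.3). On $\{\tilde\zeta>0\}$ we have $q(W)=B\cdot W/B_3$. Hence

$$
m,\ X_i^\dagger m\in L^2(\mathbb R^3),\qquad\zeta\mu\le2m,\qquad m\,q(v)=0 .\tag{5.7}
$$

Put
$$
E_t=\varphi_t\nabla(\zeta\omega_t)+\zeta\omega_t\chi_t(a_t+\mu h_t),\qquad\alpha_t=\zeta\omega_t\chi_t\sigma_tB_{t,3}.
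$$
Since $B_{t,3}>1/4$ where $\zeta\omega_t\ne0$, the second form of (5.2) gives

$$
\partial_3u_t=E_{t,3}+\alpha_t,\qquad-2m\le t\alpha_t\le\zeta\mu_t,\qquad|X_i^tu_t|+|E_t|\le(1+m)^{1/2}c_t .\tag{5.8}
$$

Here and below, $c_t$ denotes functions that are bounded in $L^2(\mathbb R^3)$ as $t\to0$.

Since $|\{\omega_t\ne1\}|\to0$, the fields $E_t':=\varphi_t\nabla(\zeta\omega_t)+\zeta\omega_t\chi_tg_t$ converge weakly in $L^{4/3}$ to $\Gamma$. The first form of (5.2) gives $X_iu_t=E_{t,i}'+b_iE_{t,3}'$. Moreover, $E_t-E_t'=\zeta\omega_t\chi_t(\mu-\mu_t)h_t$ tends to zero in $L^1(\{m=0\})$, because $\int_{\{\mu=0\}}\mu_t\to0$. Thus, weakly in $L^{4/3}$,

$$
X_iu_t\rightharpoonup\Gamma_i+b_i\Gamma_3,\qquad E_t\rightharpoonup E,\qquad\text{with }E=\Gamma\text{ on }\{m=0\}.\tag{5.9}
$$

*Step 5 (averaging).* To apply Proposition 4.2, we must replace $X_i^t$ by $X_i$ in (5.8) and remove the weight $m$. With $\eta(s)=2(1+s)^{-3}$, define the $t$-dependent averages
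$$
\bar w(x)=\int_0^1w(x+tse_3)\,ds,\qquad w_\pm(x)=\int_0^\infty\eta(s)\,w(x\pm tse_3)\,ds .
$$
Put $n_\pm(x)=\int_0^\infty|\eta'(s)|\,m(x\pm tse_3)\,ds$. Then

$$
\pm t\partial_3m_\pm=n_\pm-2m,\qquad\bar m\le3n_+,\qquad n_\pm\le3m_\pm .\tag{5.10}
$$

A direct computation gives
$$
X_i^t\bar u_t=\overline{X_i^tu_t+u_t\partial_3b_i^t}-u_t(\cdot+te_3)\,\overline{\partial_3b_i^t}.
$$
Also, $|b_i-b_i^t|\le Ct\hat\theta|h_t|$ and $|\partial_3\bar u_t|\le L/t$. From (5.8), (5.10), and the Cauchy–Schwarz inequality, we obtain

$$
|X_i\bar u_t|+|\bar E_t|\le(1+m_+)^{1/2}c_t .\tag{5.11}
$$

By (5.7), $\partial_im_\pm=(X_i^\dagger m)_\pm-\partial_3(b_im)_\pm$. Hence $m_\pm\in H^1(\mathbb R^3)$, and
$$
X_im_\pm(x)=(X_i^\dagger m)_\pm(x)\pm\int_0^\infty|\eta'(s)|\,\frac{b_i(x)-b_i(x\pm tse_3)}t\,m(x\pm tse_3)\,ds .
$$
Let $\mathcal M_i\in L^2(\mathbb R^3)$ be the uncentered Hardy–Littlewood maximal function of $\partial_3b_i$ in the variable $x_3$. Since $s|\eta'|\le3\eta$,
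$$
|X_im_\pm|\le|X_i^\dagger m|_\pm+3m_\pm\mathcal M_i .
$$

Fix $\ell\ge1$, and put $\beta_\pm=e^{-m_\pm/\ell}$ and $\beta=e^{-m/\ell}$. As $t\to0$, we have $m_\pm\to m$ in $L^2$. Thus $\beta_\pm\to\beta$ boundedly and in measure, and

$$
\limsup_{t\to0}\|X_i\beta_\pm\|\le\varepsilon_\ell:=\max_{j=1,2}\Big(\frac1\ell\|X_j^\dagger m\|+3\Big\|\frac m\ell e^{-m/\ell}\mathcal M_j\Big\|\Big),\tag{5.12}
$$

with norms taken over $\mathcal Q$. By dominated convergence, $\varepsilon_\ell\to0$ as $\ell\to\infty$.

*Step 6 (a cutoff that preserves the sign conditions).* Set $\Lambda=L+6\ell$ and
$$
\hat u_t=\beta_+(\bar u_t-\Lambda)+\Lambda\beta_-,\qquad U_t=\tilde\zeta\hat u_t .
$$
The functions $U_t\in H^1(\mathcal Q)$ are uniformly bounded. By (5.8) and (5.10), $\partial_3U_t=r_t+\tilde\zeta\hat\alpha_t$, where
$$
r_t=\hat u_t\partial_3\tilde\zeta+\tilde\zeta\beta_+\bar E_{t,3},
$$
$$
t\hat\alpha_t=\beta_+t\bar\alpha_t+\frac{\beta_+}\ell(\Lambda-\bar u_t)(n_+-2m)+\frac{\Lambda\beta_-}\ell(n_--2m).
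$$
We verify (4.7) for $\tilde\zeta\hat\alpha_t$. Since $t\bar\alpha_t\ge-2\bar m\ge-6n_+$ and $\Lambda-\bar u_t\ge6\ell$, we have $\hat\alpha_t\ge0$ on $\{m=0\}$. By (5.7), this is the first condition.

For the second condition, put $\tilde\delta=\tilde\theta\delta\in H^1(\mathbb R^3)$. By (5.5), (5.8), and (5.10),
$$
\tilde\zeta\,q(v^k)^+\le2C_k\tilde\delta,\qquad t\hat\alpha_t^+\le\overline{\zeta\mu_t}+C_\ell(m_++m_-).
$$
Let $\rho_t$ stand for either $\zeta\mu_t$ or $m$. In both cases $\rho_t\rightharpoonup\rho$ in $L^2$ with $\rho\tilde\delta=0$, and $\int\rho_t\tilde\delta\le Ct^2$ by (5.3). For every $s\in\mathbb R$, with integrals over $\mathbb R^3$,
$$
\frac1t\int\rho_t(\cdot+tse_3)\,\tilde\delta=\frac1t\int\rho_t\tilde\delta+\int\rho_t\,\frac{\tilde\delta(\cdot-tse_3)-\tilde\delta}t\ \longrightarrow\ -s\int\rho\,\partial_3\tilde\delta=0 .
$$
The last equality holds because $\nabla\tilde\delta=0$ a.e. on $\{\tilde\delta=0\}$. The left-hand side is bounded by $C(1+|s|)$, and $(1+s)\eta(s)$ is integrable. Dominated convergence in $s$ gives $\int\hat\alpha_t^+\tilde\delta\to0$, which proves the second condition.

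*Step 7 (passage to the limit).* We have
$$
X_iU_t=\hat u_tX_i\tilde\zeta+\tilde\zeta\big(\beta_+X_i\bar u_t+\bar u_tX_i\beta_++\Lambda X_i(\beta_--\beta_+)\big).
$$
By (5.11) and (5.12), every term here and in $r_t$ is bounded in $L^2(\mathcal Q)$. We identify the weak limits.

- The functions $\hat u_t$ converge weakly\* to $\beta\zeta\varphi$, and $\zeta\nabla\tilde\zeta=0$. Hence $\hat u_t\nabla\tilde\zeta\rightharpoonup0$.
- By (4.2), $X_i(\beta_--\beta_+)\rightharpoonup0$.
- By (4.2), (5.9), and (5.11), $X_i\bar u_t\rightharpoonup\Gamma_i+b_i\Gamma_3$ and $\bar E_t\rightharpoonup E$ in $L^{4/3}(\mathcal Q)$. These limits vanish a.e. where $\zeta=0$. Also, $\beta_+\to\beta$ in $L^4(\mathcal Q)$.
- By (5.12), $\tilde\zeta\bar u_tX_i\beta_+\rightharpoonup R_i$ with $\|R_i\|\le L\varepsilon_\ell$.

Thus, weakly in $L^2(\mathcal Q)$,
$$
X_iU_t\rightharpoonup\beta(\Gamma_i+b_i\Gamma_3)+R_i,\qquad r_t\rightharpoonup\beta E_3 .
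$$
By (5.7) and (5.9), $E_3q(v)=\Gamma_3q(v)$. Proposition 4.2 now gives
$$
\int e^{-m/\ell}\,\Gamma\cdot v\ge-2L\varepsilon_\ell\|v\| .
$$
Letting $\ell\to\infty$ proves (5.6), hence (5.4) and the theorem. ∎

*Remark 5.2.* Convexity of $\Omega$ and constancy of $d$ are used essentially in Theorem 2.4 and Lemma 3.1. We make no claim for nonconvex domains, variable thresholds, or reluctivities that are discontinuous in $x$, all of which are admitted in [6].

## 6. Optimal control.

For $B_{\rm d}\in L^2$ and $\lambda>0$, the control problem of [6] is

$$
\min_{J\in L^2}\ \frac12\|\operatorname{curl}G(J)-B_{\rm d}\|^2+\frac\lambda2\|J\|^2 .\tag{P}
$$

Given $J^\star\in L^2$, let $B,\mu,M,\mathfrak a,\mathcal C$ be the associated objects from section 5. By Theorem 5.1, the objective is directionally differentiable at $J^\star$. We call $J^\star$ *Bouligand stationary* if

$$
\int(B-B_{\rm d})\cdot\operatorname{curl}G'(J^\star;\dot J)+\lambda\int J^\star\cdot\dot J\ge0\quad\forall\dot J\in L^2 .\tag{6.1}
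$$

**Theorem 6.1.** *Under Assumption 1.1, $J^\star\in L^2$ is Bouligand stationary if and only if there is $Q^\star\in X$ such that*

$$
J^\star=-\lambda^{-1}Q^\star,\qquad\operatorname{curl}Q^\star\in\mathcal C,\qquad\mathfrak a(\operatorname{curl}Q^\star,v)\le\int(B-B_{\rm d})\cdot v\quad\forall v\in\mathcal C .\tag{6.2}
$$

*Every local minimizer of* (P) *satisfies* (6.2). *In particular, its adjoint state satisfies $\sqrt\mu\operatorname{curl}Q^\star\in L^2$ and*
$$
B\cdot\operatorname{curl}Q^\star=0\ \text{ a.e. on }\{\mu>0\},\qquad B\cdot\operatorname{curl}Q^\star\le0\ \text{ a.e. on }\{|B|=d\}.
$$

*Proof.* We follow Mignot's argument [18]. Suppose that (6.1) holds. Applying it to $\pm\dot J$ gives $|\int J^\star\cdot\dot J|\le C\|\dot J\|_{X^*}$. Hence $Q^\star:=-\lambda J^\star$ belongs to $X$. Write $p=\operatorname{curl}Q^\star$, and let $h(f)$ denote the solution of (5.1). By density,

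$$
\int(B-B_{\rm d})\cdot h(f)\ge\int f\cdot p\quad\forall f\in L^2 .\tag{6.3}
$$

The map $f\mapsto h(f)\in\mathcal H$ is Lipschitz continuous for the norm $\|(1+\mu)^{-1/2}f\|$, and $h(0)=0$. Thus (6.3) implies $p\in\mathcal H$, and it extends to all $f$ for which this norm is finite.

For $w\in\mathcal H$ and $f=(M+\mu I)w$, the field $h(f)$ is the $\mathfrak a$-projection of $w$ onto $\mathcal C$. If $w$ lies in the polar cone of $\mathcal C$, then $h(f)=0$, so $\mathfrak a(w,p)\le0$. The bipolar theorem gives $p\in\mathcal C$. If $w\in\mathcal C$, then $h(f)=w$, and (6.3) is the inequality in (6.2).

Conversely, suppose that (6.2) holds. Let $\dot J\in L^2$ and $h=h(f_{\dot J})$. Testing (6.2) with $h$ and (5.1) with $h+p$ gives
$$
\int(B-B_{\rm d})\cdot h\ge\mathfrak a(p,h)\ge\int f_{\dot J}\cdot p=-\lambda\int J^\star\cdot\dot J ,
$$
which is (6.1).

Local minimizers satisfy (6.1) by Theorem 5.1. The pointwise conditions hold for every element of $\mathcal C$. ∎

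## REFERENCES

[1] C. Amrouche, C. Bernardi, M. Dauge, and V. Girault, *Vector potentials in three-dimensional non-smooth domains*, Math. Methods Appl. Sci., 21 (1998), pp. 823–864.

[2] L. Beck, M. Bulíček, and F. Gmeineder, *On a Neumann problem for variational functionals of linear growth*, arXiv:1801.03014, 2018.

[3] H. Brezis, *Multiplicateur de Lagrange en torsion élasto-plastique*, Arch. Ration. Mech. Anal., 49 (1972), pp. 32–40.

[4] H. Brezis and G. Stampacchia, *Sur la régularité de la solution d'inéquations elliptiques*, Bull. Soc. Math. France, 96 (1968), pp. 153–180.

[5] A. Briani, A. Chambolle, M. Novaga, and G. Orlandi, *On the gradient flow of a one-homogeneous functional*, Confluentes Math., 3 (2011), pp. 617–635.

[6] G. Caselli, M. Hensel, and I. Yousept, *Quasilinear variational inequalities in ferromagnetic shielding: Well-posedness, regularity, and optimal control*, SIAM J. Control Optim., 61 (2023), pp. 2043–2068.

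[7] C. Christof and G. Wachsmuth, *Differential sensitivity analysis of variational inequalities with locally Lipschitz continuous solution operators*, Appl. Math. Optim., 81 (2020), pp. 23–62.

[8] M. Costabel and A. McIntosh, *On Bogovskiĭ and regularized Poincaré integral operators for de Rham complexes on Lipschitz domains*, Math. Z., 265 (2010), pp. 297–320.

[9] L. De Pascale, L. C. Evans, and A. Pratelli, *Integral estimates for transport densities*, Bull. London Math. Soc., 36 (2004), pp. 383–395.

[10] R. J. DiPerna and P.-L. Lions, *Ordinary differential equations, transport theory and Sobolev spaces*, Invent. Math., 98 (1989), pp. 511–547.

[11] C. N. Do, *Generalized second-order derivatives of convex functions in reflexive Banach spaces*, Trans. Amer. Math. Soc., 334 (1992), pp. 281–301.

[12] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, 1992.

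[13] E. Feireisl and A. Novotný, *Singular Limits in Thermodynamics of Viscous Fluids*, Birkhäuser, Basel, 2009.

[14] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, Boston, 1985.

[15] A. Haraux, *How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities*, J. Math. Soc. Japan, 29 (1977), pp. 615–631.

[16] R. Herzog, C. Meyer, and G. Wachsmuth, *B- and strong stationarity for optimal control of static plasticity with hardening*, SIAM J. Optim., 23 (2013), pp. 321–352.

[17] M. Hintermüller and T. Surowiec, *First-order optimality conditions for elliptic mathematical programs with equilibrium constraints via variational analysis*, SIAM J. Optim., 21 (2011), pp. 1561–1593.

[18] F. Mignot, *Contrôle dans les inéquations variationelles elliptiques*, J. Funct. Anal., 22 (1976), pp. 130–185.

[19] F. Mignot and J. P. Puel, *Optimal control in some variational inequalities*, SIAM J. Control Optim., 22 (1984), pp. 466–476.

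[20] J. F. Rodrigues and L. Santos, *Variational and quasi-variational inequalities with gradient type constraints*, arXiv:1809.02059, 2018.

[21] L. I. Rudin, S. Osher, and E. Fatemi, *Nonlinear total variation based noise removal algorithms*, Phys. D, 60 (1992), pp. 259–268.
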